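\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\NG}{\operatorname{ng}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Sums of Subexponentially Many Gaussians:\\ Local Structure and Locking of Gaussian Variational Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

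\begin{document}
\maketitle

\begin{abstract}
A structure theorem is proved for sums of Gaussians with arbitrary means, covariances, and signed coefficients. Suppose a probability density on $\R^d$ has second moment $O(d)$ and lies within relative entropy $o(d)$, or $L^1$ distance $o(1)$, of a sum of $e^{o(d)}$ Gaussians. Then, after conditioning on $o(d)$ coordinates, its coordinate marginals are on average nearly normal. No product structure or smoothness is assumed. It follows that the variational scheme based on trainable Gaussians and exact whole-space quadrature locks in high dimension on every convex polytope with $O(d)$ facets. For homogeneous Dirichlet data and every load whose maximum is at most $e^{O(d)}$ times its root mean square, every basis of at most $e^{cd}$ Gaussians returns a solution that is exponentially small relative to the load and the diameter of the domain. In contrast, $O(d^2)$ Gaussians solve the constant-load problem on the ball to any fixed relative accuracy. Exponential lower bounds in $L^1$ are also obtained for Fokker--Planck equilibria with quartic confinement and bounded interaction forces.
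\end{abstract}

\section{Introduction}

Gaussian radial basis functions (GRBFs) are natural trial functions for high-dimensional equations, because their products and derivatives can be integrated over $\R^d$ in closed form. Actor, Gruber, Cyr, and Trask \cite{AGCT} built a variational scheme on this fact. It trains the means and covariances of the basis, assembles the stiffness matrix over all of $\R^d$, and imposes boundary conditions by a penalty. Each stiffness entry costs only polynomially many operations in $d$. Whether the scheme escapes the curse of dimensionality therefore depends on the postulate made in \cite{AGCT} that a small trained basis is enough.

In fixed dimension, sums of Gaussians are known to match the rates of wavelets \cite{HR} and, in the plane, of curvelets \cite{EHR}. Lower bounds are harder, because the coefficients may be arbitrarily large and cancel. Such cancellation produces polynomial multiples of Gaussians, and it does occur along minimizing sequences of elliptic energies \cite{FZ}. An estimate for single Gaussians therefore says nothing directly about their span.

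Algebraic methods are insensitive to cancellation. Kayal's method of shifted partial derivatives \cite{Kayal} gives exponential lower bounds for exact representations by powers of quadratics. In the work closest to this one, Wei, Wu, Liu, and Liu \cite{WWLL} prove exponential lower bounds on the Gaussian rank of tensor powers of a fixed non-Gaussian quantum state, and their bounds survive approximation. Related bounds appear in \cite{RS}, and a state-dependent bound for fermions is given in \cite{MHOA}. The solution of a differential equation with general data is not a tensor power, however, and for kinetic equations the error is not naturally measured in a Hilbert space.

This work describes what an \emph{arbitrary} density made of subexponentially many Gaussians looks like, and derives lower bounds from that description. Its contributions are:
\begin{itemize}
\item A structure theorem: under a second moment bound, such densities, and all densities close to them in relative entropy or in $L^1$, have nearly normal marginals on average after a small amount of conditioning (Theorem~\ref{thm:local});
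\item An exponential lower bound for every density whose entropy is at least $-O(d)$ and whose marginals have a tail thinner than Gaussian in a uniform sense (Theorem~\ref{thm:tails});
\item A locking theorem for the scheme of \cite{AGCT} with subexponential bases, valid on all convex polytopes with $O(d)$ facets and for all loads that are not superexponentially concentrated (Theorem~\ref{thm:lock});
\item An example on the ball in which the same scheme succeeds with a basis of polynomial size (Proposition~\ref{prop:ball}).
\end{itemize}

\section{The results at a glance}\label{sec:glance}

A \emph{Gaussian} is a function $e^{q}$, where $q$ is a quadratic polynomial whose real part has negative definite Hessian. Complex coefficients are allowed. Let $\G_N=\G_N(\R^d)$ be the set of complex linear combinations of at most $N$ Gaussians.

We write $\norm{\cdot}_p$ for the norm of $L^p(\R^d)$, $\law(X)$ for the law of $X$, $D(\cdot\,\|\,\cdot)$ for relative entropy, and $\mathrm h$ for differential entropy. For a law $\nu$ on $\R^k$, let $\NG(\nu)$ be its $1$-Wasserstein distance to the set of normal laws. Degenerate normal laws, including point masses, belong to this set.

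\begin{theorem}[Local structure]\label{thm:local}
For every $\eta\in(0,1)$, $R\ge1$, and $k\ge1$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $X$ have density $U$ on $\R^d$, and let $X_1,\dots,X_n\in\R^k$ be affine functions of $X$ with $\sum_j\E|X_j|^2\le Rn$. Suppose that $v\in\G_N$, $N\le e^{cn}$, and that either
\begin{enumerate}
\item[(a)] $v$ is a probability density and $D(U\|v)\le cn$, or
\item[(b)] $\norm{U-v}_1\le c$.
\end{enumerate}
Then there is a set $I\subset\{1,\dots,n\}$ with $|I|\le\eta n$ such that
\[
\frac1n\sum_{j=1}^n\E\,\NG\big(\law(X_j\mid X_I)\big)\le\eta .
\]
\end{theorem}

The constants do not depend on $d$ or on the affine functions. Conditioning is necessary, as the average of $\mathcal N(\mathbf 1,\mathrm{Id})$ and $\mathcal N(-\mathbf 1,\mathrm{Id})$ shows. In that example it reveals which component was drawn. A signed sum has no such hidden label, yet the same conclusion holds.

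Call a lower semicontinuous function $\Psi:\R\to[0,\infty]$ a \emph{barrier} if $\Psi(x)\ge|x|$ and $\Psi$ has infinite integral against every nondegenerate normal law. Two examples are $\exp(|x|^3)$ and the function $\Psi_+$ that equals $x$ for $x\ge0$ and $+\infty$ for $x<0$.

\begin{theorem}[Thin tails]\label{thm:tails}
For every barrier $\Psi$ and $A\ge1$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, and let $X=(X_1,\dots,X_d)$ have density $U$ with
\[
\mathrm h(U)\ge-Ad,\qquad \sum_{i=1}^d\E\,\Psi(X_i)\le Ad .
\]
If $v\in\G_N$ and $N\le e^{cd}$, then $\norm{U-v}_1>c$. If $v$ is also a probability density, then $D(U\|v)>cd$.
\end{theorem}

Now consider $-\Delta u=f$ in a bounded Lipschitz domain $\Omega$, with $u=0$ on $\Gamma=\partial\Omega$ and with $f$ extended by zero. Let $V_h$ be the span of $N$ real Gaussians and let $\gamma\ge0$. The scheme of \cite{AGCT} defines $u_h\in V_h$ by
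\begin{equation}\label{eq:scheme}
B_h(u_h,v):=\int_{\R^d}\nabla u_h\cdot\nabla v+\gamma\int_\Gamma u_hv=\int_\Omega fv\qquad\text{for all }v\in V_h .
\end{equation}

\begin{theorem}[Locking]\label{thm:lock}
For every $A\ge1$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$. Suppose that $\Omega$ is a convex polytope with at most $Ad$ facets, or that $\Omega$ lies in a simplex of volume at most $A^d|\Omega|$. Suppose that $|\Omega|^{1/2}\norm f_\infty\le A^d\norm f_2<\infty$. Then, for every $\gamma\ge0$ and every space $V_h$ spanned by $N\le e^{cd}$ real Gaussians,
\[
\norm{\nabla u_h}_2\le e^{-cd}\,\diam(\Omega)\,\norm f_2 .
\]
\end{theorem}

The basis may depend on $f$ and on the exact solution, so the bound holds after any training procedure. For $f=1$ on the unit cube, it forces the relative error to tend to one (Section~\ref{sec:examples}).

Three questions arise in the proof of Theorem~\ref{thm:local}.
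\begin{enumerate}
\item Which property of a Gaussian sum survives cancellation? On a Gaussian, differentiation acts as multiplication by an affine function. This bounds the ranks of certain matrices (Section~\ref{sec:algebra}).
\item How can a rank be estimated from information about entropy? Perturbation bounds for ranks need $L^2$ control, which neither relative entropy nor $L^1$ distance supplies. The main step is to obtain that control from a smooth cutoff, using forward and reverse hypercontractivity together (Section~\ref{sec:core}).
\item What replaces the tensor product? Conditioning makes small groups of variables nearly independent, and neither conditioning nor marginalization increases the number of Gaussians (Section~\ref{sec:local}).
\end{enumerate}
Section~\ref{sec:poisson} then proves Theorem~\ref{thm:lock}, and Section~\ref{sec:examples} gives examples. Standard facts and two deferred proofs are in Appendix~\ref{app}.

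\section{Sums of Gaussian Radial Basis Functions}\label{sec:algebra}

The class $\G_N$ is preserved by invertible affine changes of variable, multiplication by a Gaussian, restriction to an affine subspace, and integration over some of the variables. If $v\in\G_N$, then $|v|^2\in\G_{N^2}$. Let $\G_N^*(\R^m)$ denote the set of images of the measures $v\,dx$, with $v\in\G_N(\R^d)$ and $d$ arbitrary, under affine maps into $\R^m$.

Fix $\bar x\in\R^m$. For $\alpha\in\{0,1,2\}^m$, let $|\alpha|$ be the number of nonzero entries. Let $L_\alpha$ be the operator that acts in the $i$th variable as $1$, $x_i-\bar x_i$, or $-\partial_i$, according as $\alpha_i=0$, $1$, or $2$. The next count is the shifted partial derivative bound of \cite{Kayal}, written for Gaussians.

\begin{lemma}\label{lem:count}
If $\lambda\in\G^*_N(\R^m)$, the tempered distributions $L_\alpha\lambda$ with $|\alpha|=K$ span a space of dimension at most $N\binom{m+K}{K}$.
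\end{lemma}
\begin{proof}
The function $L_\alpha e^q$ is $e^q$ times a polynomial of degree at most $K$. This proves the claim for $\lambda\in\G_N(\R^m)$. In general, the convolution of $\lambda$ with $\mathcal N(0,t\,\mathrm{Id})$ lies in $\G_N(\R^m)$ and tends to $\lambda$ as $t\to0$. The bound passes to the limit, because linear independence is witnessed by finitely many test functions.
\end{proof}

There are $2^K\binom mK$ operators with $|\alpha|=K$. When $K/m$ is a small constant, this exceeds $\binom{m+K}K$ by an exponential factor. The following lemma makes the gap stable in $L^2$. It is an estimate of the kind needed for tensor powers, a case already treated in \cite{WWLL}.

\begin{lemma}\label{lem:rank}
There is an absolute constant $c_0>0$ with the following property. Let $\Pi=\bigotimes_{i=1}^m\Pi_i$ be a product of probability measures and let $B\ge1$. For $a,b\in\{0,1,2\}$, let $s_i^{ab}\in L^2(\Pi_i)$ be real with mean zero, with $s_i^{00}=0$ and $\sum_{a,b}\int (s_i^{ab})^2d\Pi_i\le B^2$. For $F\in L^2(\Pi)$, set
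\[
M_{\alpha\beta}=\int F\prod_{i=1}^m\big(\delta_{\alpha_i\beta_i}+s_i^{\alpha_i\beta_i}\big)\,d\Pi ,
\]
and let $M_K$ be the submatrix with $|\alpha|=|\beta|=K$. If $N\ge1$ and $\rank M_K\le N\binom{m+K}K$ for all $K$, then
\[
\Big|\int F\,d\Pi\Big|^2\le2N\,e^{-c_0m/B^4}\int|F|^2d\Pi .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Nearly Independent Variables}\label{sec:core}

We first need a quantitative way to say that a law on the line is not normal.

\begin{definition}
Let $L\ge1$. A law $\mu$ on $\R$ with mean $\bar x$ is \emph{$L$-detectable} if there are real $\varphi_1,\varphi_2\in C_c^\infty(\R)$ such that, with $\varphi_0=1$ and
\[
\xi^{0b}=\varphi_b-\delta_{0b},\qquad \xi^{1b}=(x-\bar x)\varphi_b-\delta_{1b},\qquad \xi^{2b}=\varphi_b'-\delta_{2b}\qquad(b=0,1,2),
\]
the vectors $\varphi=(\varphi_b)$ and $\xi=(\xi^{ab})$ satisfy
\[
\int\xi\,d\mu=0,\qquad\int|\xi|^2d\mu\le L^2,\qquad\sup|\xi'|\le L,\qquad\sup|\varphi|\le L .
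\]
\end{definition}

Since $\xi^{00}=0$, we regard $\xi$ as a vector in $\R^8$. Every vector in $\R^8$ is indexed in the same way, with $00$ entry equal to zero.

\begin{lemma}\label{lem:detect}
For every $\tau>0$ and $k\ge1$ there is $L$ with the following property. If $X\in\R^k$ satisfies $\E|X|^2\le1/\tau$ and $\NG(\law(X))\ge\tau$, then $\law(\theta\cdot X)$ is $L$-detectable for some unit vector $\theta$.
\end{lemma}
\begin{proof}
These laws form a compact set in the $1$-Wasserstein metric, so it suffices to find $L$ near each of them. Since $X$ is not normal, some $\mu=\law(\theta\cdot X)$ is not normal. The distributions $\mu$, $(x-\bar x)\mu$, and $-\mu'$ are then linearly independent. Indeed, a nontrivial relation $a_2\mu'+(a_1x+a_0)\mu=0$ makes $\mu$ a normal density if $a_2\ne0$ and a point mass if $a_2=0$.

Choose a three-dimensional subspace of $C_c^\infty(\R)$ whose pairing with these distributions is nonsingular. The mean and the pairing matrix depend continuously on the law. For all nearby laws, the dual basis therefore stays in a bounded subset of this subspace. Take $\varphi_1,\varphi_2$ to be the elements dual to $(x-\bar x)\mu$ and $-\mu'$.
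\end{proof}

Write $\TC(W)=D\big(\law(W)\,\|\bigotimes_i\law(W_i)\big)$ for the total correlation of $W=(W_1,\dots,W_m)$. It does not increase when components are discarded or processed separately.

\begin{proposition}\label{prop:core}
For every $L\ge1$ there are $\eps\in(0,1)$ and $m_0$ with the following property. Let $m\ge m_0$, and let $X\in\R^m$ have law $U$ with $L$-detectable marginals $\mu_1,\dots,\mu_m$. Suppose that some discrete random vector $W$ satisfies $\max_i|W_i-X_i|\le\eps$ and $\TC(W)\le\eps m$. Let $\lambda\in\G_N^*(\R^m)$, and suppose that either
\begin{enumerate}
\item[(a)] $\lambda$ is a probability measure and $D(U\|\lambda)\le\eps m$, or
\item[(b)] $|U-\lambda|(\R^m)\le1/32$.
\end{enumerate}
Then $N>e^{\eps m}$.
\end{proposition}

\begin{proof}
Constants $C$ depend only on $L$, and we assume $\eps m\ge1$. Let $\bar x_i,\varphi_{i,b},\xi_i$ belong to $\mu_i$, and put $\xi(x)=(\xi_i(x_i))_{i}\in\R^{8m}$. Let $Q=\bigotimes_i\mu_i$. Write $d\lambda=\vartheta\,dP$, where $P$ is a probability measure and $|\vartheta|\le2$; in case (a), $P=\lambda$. The letters $Z,Z',Z^1,\dots,Z^4$ denote standard normal vectors in $\R^{8m}$, independent of each other and of $(X,W)$. Their density is $\phi$.

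\smallskip\noindent\emph{Step 1: a smooth cutoff.}
Let $p_U,p_P,p_Q$ be the densities of $Y=\xi(X)+Z$ when $X$ has law $U,P,Q$. For $X\sim U$, data processing and the chain rule give
\[
D(p_U\|p_Q)\le\TC(W)+\E\,D\Big(\law(Y\mid W)\,\Big\|\bigotimes_i\law(Y_i\mid W_i)\Big)\le\eps m+2L^2\eps^2m .
\]
The last step uses convexity: both conditional laws are mixtures of the laws $\mathcal N(\xi(x),\mathrm{Id})$ with $\max_i|x_i-W_i|\le\eps$.

Under $p_U$, the functions $|y|^2$, $\log^+(p_U/p_Q)$, and $p_P/p_U$ have means at most $Cm$, $C\eps m$, and $1$, by \eqref{eq:ent1}. Markov's inequality gives a set $G$ with $\int_Gp_U\ge1/2$ such that
\begin{equation}\label{eq:G}
|y|\le C\sqrt m\quad\text{and}\quad p_P(y)\le e^{C\eps m}p_Q(y)\qquad\text{for }y\in G .
\end{equation}
Define $w(x)=\int_G\phi(y-\xi(x))\,dy\in(0,1)$. This is a Schwartz function, since $G$ is bounded, $|\xi(x)|\ge|x-\bar x|$, and all derivatives of $\xi$ are bounded. We claim that
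\begin{equation}\label{eq:mass}
\Big|\int w^4\,d\lambda\Big|\ge e^{-C\eps m}.
\end{equation}
In case (a), $D(p_U\|p_P)\le\eps m$ and \eqref{eq:ent1} give $\int w\,d\lambda=\int_Gp_P\ge e^{-C\eps m}$, and Jensen's inequality applies. In case (b), $\int w^4dU\ge1/16$, so the left side is at least $1/32$.

\smallskip\noindent\emph{Step 2: a matrix of low rank.}
Set
\[
M_{\alpha\beta}=\Big\langle L_\alpha\lambda,\ w^4\prod_i\varphi_{i,\beta_i}(x_i)\Big\rangle .
\]
Lemma~\ref{lem:count} gives $\rank M_K\le N\binom{m+K}K$. We now put $M$ in the form required by Lemma~\ref{lem:rank}.

From here on $X\sim P$. Let $\mathbf Z=(Z^1,\dots,Z^4)$, and let $\mathcal E$ be the event that $\xi(X)+Z^l\in G$ for all four $l$. We have $w(x)^4=\int_{G^4}\prod_l\phi(y^l-\xi(x))\,dy$, and the integrand factors over the coordinates $x_i$. Moving $L_\alpha$ onto the test function and differentiating under the integral gives
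\[
M_{\alpha\beta}=\E\Big[\vartheta(X)\mathbf 1_{\mathcal E}\prod_i\big(\delta_{\alpha_i\beta_i}+\zeta_i^{\alpha_i\beta_i}\big)\Big],\qquad
\zeta_i^{ab}=\xi_i^{ab}(X_i)+\delta_{a2}\,\varphi_{i,b}(X_i)\,\xi_i'(X_i)\cdot\sum_{l=1}^4Z^l_i .
\]
Thus $\zeta=\xi(X)+\mathbf A\mathbf Z$, where $\mathbf A=\mathbf A(X)$ is block diagonal in $i$ and has operator norm at most $2L^2$.

Fix $0<\rho\le1/(6L^2)$ and define
\begin{equation}\label{eq:first}
\sigma=\rho\,\zeta+(\mathrm{Id}-\rho^2\mathbf A\mathbf A^{\intercal})^{1/2}Z' .
\end{equation}
Given $(X,\mathbf Z)$, the blocks $\sigma_i$ are independent with means $\rho\zeta_i$. We may therefore replace $\zeta_i$ by $\sigma_i/\rho$ in the formula for $M$. Given $X$ alone, $\sigma\sim\mathcal N(\rho\xi(X),\mathrm{Id})$.

Let $\Pi=\int\mathcal N(\rho\xi(x),\mathrm{Id})\,Q(dx)$. This is a product measure whose blocks are centered and have second moment at most $8+\rho^2L^2\le9$. Let $F$ and $\widetilde F$ be the densities, with respect to $\Pi$, of $\Prob(\mathcal E,\ \sigma\in\cdot\,)$ and $\E[\vartheta(X)\mathbf 1_{\mathcal E};\ \sigma\in\cdot\,]$. Then $|\widetilde F|\le2F$, $\int\widetilde F\,d\Pi=\int w^4d\lambda$, and
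\[
M_{\alpha\beta}=\int\widetilde F\prod_i\big(\delta_{\alpha_i\beta_i}+\sigma_i^{\alpha_i\beta_i}/\rho\big)\,d\Pi .
\]
Put $J_k=\int F^kd\Pi$. Step 3 shows that $J_k<\infty$ for $k\le5$. Lemma~\ref{lem:rank} with $B=3/\rho$, together with \eqref{eq:mass}, gives
\begin{equation}\label{eq:lower}
e^{-C\eps m}\le8N\,e^{-c_0\rho^4m/81}J_2 .
\end{equation}
It remains to show that $\log J_2$ is much smaller than $\rho^4m$.

\smallskip\noindent\emph{Step 3: a first moment bound.}
Let $a(x,\sigma)=\Prob(\mathcal E\mid X=x,\sigma)$, and let $g_x$ be the density of $\mathcal N(\rho\xi(x),\mathrm{Id})$ with respect to $\Pi$. Then $F=\int a(x,\cdot)g_x\,P(dx)$. Since $\xi$ is centered under $Q$, Jensen's inequality gives $d\Pi/d\sigma\ge e^{-\rho^2L^2m/2}\phi(\sigma)$. Hence
\[
g_x(\sigma)\le\exp\big(\tfrac12\rho^2L^2m+\rho\,\xi(x)\cdot\sigma-\tfrac12\rho^2|\xi(x)|^2\big).
\]
Using $a\le1$, $\E[a\mid X=x]=w(x)^4$, and Cauchy--Schwarz, we get
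\[
\int(a\,g_x)^5d\Pi=\E[a^5g_x^4\mid X=x]\le w(x)^2\exp\big(2\rho^2L^2m+18\rho^2|\xi(x)|^2\big).
\]
By \eqref{eq:G}, $w(x)^2\le e^{-t^2}$ with $t=(|\xi(x)|-C\sqrt m)_+$. Also $18\rho^2|\xi(x)|^2\le t^2+C\rho^2m$. Minkowski's inequality now yields
\begin{equation}\label{eq:J5}
J_5\le e^{C\rho^2m}.
\end{equation}

\smallskip\noindent\emph{Step 4: improving the bound.}
The joint law of $(X,\sigma)$ has a second realization,
\begin{equation}\label{eq:second}
Y=\xi(X)+Z,\qquad\sigma=\rho Y+\sqrt{1-\rho^2}\,Z' .
\end{equation}
In this realization put $b(x,\sigma)=\Prob(Y\in G\mid X=x,\sigma)>0$. The passage from $Y$ to $\sigma$ sends $p_Q$ to $\Pi$, so \eqref{eq:G} implies
\begin{equation}\label{eq:b}
\E[b\,F(\sigma)^k]\le e^{C\eps m}J_k,\qquad\text{whereas}\qquad\E[a\,F(\sigma)^k]=J_{k+1}.
\end{equation}

To compare $a$ with $b$, fix $X=x$ and set $r=1/(4L^4\rho^2)\ge9$. The vector $\sigma-\rho\xi(x)$ is standard normal. In \eqref{eq:first}, its cross-covariance with $\mathbf Z$ has norm at most $r^{-1/2}$. In \eqref{eq:second}, its cross-covariance with $Z$ is $\rho\,\mathrm{Id}$, and $(1+r)\rho^2\le1/2$. The two parts of Theorem~\ref{thm:hyper} give
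\[
\E[a^r\mid X=x]\le w(x)^{2r},\qquad\E[b^{-r}\mid X=x]\le w(x)^{-2r}.
\]
The powers of $w$ cancel, which is the reason for using $w^4$. By Cauchy--Schwarz, $\E[(a/b)^{r/2}]\le1$.

Let $\theta=4/(r+4)\le\min(1/2,C\rho^2)$. Then $a=b^{1-\theta}\big(a\,(a/b)^{r/4}\big)^\theta$. H\"older's inequality, \eqref{eq:b}, and Cauchy--Schwarz with $a^2\le a$ give, for $k=1,2$,
\[
J_{k+1}\le\E[bF^k]^{1-\theta}\,\E\big[aF^k(a/b)^{r/4}\big]^{\theta}\le\big(e^{C\eps m}J_k\big)^{1-\theta}J_{2k+1}^{\theta/2}.
\]
Write $j_k=\log^+J_k$. Since $j_1=0$, we obtain
\[
j_2\le C\eps m+\theta j_3,\qquad j_3\le C\eps m+j_2+\theta j_5 .
\]
By \eqref{eq:J5}, it follows that $j_2\le C\eps m+2\theta^2j_5\le C(\eps+\rho^6)m$.

Inserting this in \eqref{eq:lower} gives $\log N\ge(c_0\rho^4/81-C\rho^6-C\eps)m$. Choose first $\rho$ and then $\eps$ small enough in terms of $L$, and take $m_0\ge1/\eps$.
\end{proof}

\begin{remark}
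Reverse hypercontractivity was used by Liu, van Handel, and Verd\'u \cite{LHV} to strengthen converse bounds in information theory. Its role here is related. It is paired with the forward inequality because the derivatives in $L_\alpha$ also fall on the cutoff.
\end{remark}

\section{Local Structure of Gaussian Sums}\label{sec:local}

Near independence is now produced by the pinning argument of Montanari \cite{Mon} and Raghavendra and Tan \cite{RT}. The form needed is derived in the proof.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Choose $\tau\in(0,1)$ with $\tau+(3+R)\sqrt\tau\le\eta$. Take $L$ from Lemma~\ref{lem:detect} and then $\eps,m_0$ from Proposition~\ref{prop:core}. Let $W_j$ be the rounding of $X_j$ to the lattice $(\eps/k)\mathbb Z^k$, so that $|W_j-X_j|\le\eps$. By the second moment bound, the Shannon entropies satisfy $\sum_jH(W_j)\le C_1n$, with $C_1=C_1(\eps,k,R)$. Fix an integer $s\ge C_1/(\eps\tau^2)$ and put $m=\lfloor\eta n/s\rfloor$. Choose $c$ and $n_0$ so that, for $n\ge n_0$,
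\[
\tau m\ge m_0,\qquad cn\le\eps\tau^2m,\qquad c\le\tau/32 .
\]

\emph{Pinning.} Let $\pi$ be a uniformly random ordering of $\{1,\dots,n\}$, and set
\[
H_t=\E_\pi H\big(W_{\pi(t+1)}\mid X_{\pi(1)},\dots,X_{\pi(t)}\big),\qquad0\le t<n .
\]
This sequence is nonincreasing and lies in $[0,C_1]$. Hence $H_t-H_{t+m-1}\le C_1/s$ for some $t\in\{0,m,\dots,(s-1)m\}$. Let $I$ consist of the first $t$ indices in the ordering and $J$ of the next $m$. Then $|I|\le\eta n$. Let $T$ be the total correlation of $(W_j)_{j\in J}$ under the conditional law given $X_I$. Since $W_j$ is a function of $X_j$, the chain rule gives
\[
\E T\le\sum_{i=0}^{m-1}(H_t-H_{t+i})\le\eps\tau^2m .
\]

Fixing $X_I=y$ restricts $X$ to an affine subspace. Let $U_y$ be the conditional density on it. In case (a), let $v_y$ be the conditional density of $v$; the chain rule gives $\E D(U_y\|v_y)\le cn$. In case (b), let $v_y$ be the restriction of $v$ divided by the constant that normalizes $U_y$; then $\E\norm{U_y-v_y}_1\le c$. In both cases $v_y\in\G_N$. By Markov's inequality, with probability at least $1-2\tau$ we have $T\le\eps\tau m$ and, according to the case,
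\[
D(U_y\|v_y)\le\eps\tau m\qquad\text{or}\qquad\norm{U_y-v_y}_1\le1/32 .
\]

\emph{Counting non-normal marginals.} Let $\nu_j=\law(X_j\mid X_I)$, and let $S_j$ be its second moment. Call $j$ \emph{bad} if $S_j\le1/\tau$ and $\NG(\nu_j)\ge\tau$. Suppose that the event above occurs and that $J$ contains $m'\ge\tau m$ bad indices. For each of them choose $\theta_j$ by Lemma~\ref{lem:detect}. Push $U_y$ and $v_y$ forward to $\R^{m'}$ by the affine map with components $\theta_j\cdot X_j$. The hypotheses of Proposition~\ref{prop:core} hold, with discrete variables $\theta_j\cdot W_j$. Thus $N>e^{\eps\tau m}\ge e^{cn}$, a contradiction.

The expected fraction of bad indices in $J$ is therefore at most $3\tau$. Given $I$ and $X_I$, the set $J$ is a uniformly random subset of $I^c$ of size $m$, and no index in $I$ is bad. So the expected total number of bad indices is at most $3\tau n$. Since $\NG(\nu_j)\le\sqrt{S_j}$,
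\[
\NG(\nu_j)\le\tau+\tau^{-1/2}\mathbf 1_{\{j\text{ bad}\}}+\tau^{1/2}S_j .
\]
The average over $j$ has expectation at most $\tau+(3+R)\sqrt\tau\le\eta$. Some ordering $\pi$ achieves this bound.
\end{proof}

A nearly normal law with a thin tail must be nearly a point mass, and so has very low entropy. This is the idea of the next proof.

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
Suppose that the conclusion fails for some $v$, with $c$ small and $d$ large.

\emph{Reduction to bounded variance.} Let $\widetilde X=X+Z$, with $Z$ an independent standard normal vector of density $\phi$. Let $U^z$ be the conditional density of $X$ given $\widetilde X=z$. Let $v^z\in\G_N$ be $v(x)\phi(z-x)$, normalized as $v_y$ was above. By \eqref{eq:ent2}, $\mathrm h(\widetilde X)\le(A+2)d$, so
\[
\E\,\mathrm h(U^z)=\mathrm h(X)+\mathrm h(Z)-\mathrm h(\widetilde X)\ge-(2A+2)d .
\]
Put $\psi(z)=\sum_i\int\Psi(x_i)U^z(x)\,dx$. The total variance of $U^z$, the quantity $\psi(z)$, and the quantity $d+\psi(z)-\mathrm h(U^z)$ are nonnegative. Their means are at most $d$, $Ad$, and $(3A+3)d$. The discrepancy between $U^z$ and $v^z$, in $L^1$ or in relative entropy, has mean at most that between $U$ and $v$. For some $z$, all four quantities are at most five times these bounds. After replacing $A$ by $15(A+1)$ and $c$ by $5c$, we may assume that $\sum_i\operatorname{Var}X_i\le5d$.

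\emph{Loss of entropy.} There is $\delta\in(0,1)$, depending only on $\Psi$ and $A$, such that for every law $\nu$ on $\R$,
\begin{equation}\label{eq:small}
\int\Psi\,d\nu\le8A\ \text{ and }\ \NG(\nu)\le\delta\qquad\Longrightarrow\qquad\mathrm h(\nu)\le-4(A+1).
\end{equation}
Otherwise there are counterexamples $\nu_l$ with $\NG(\nu_l)\to0$. The nearby normal laws have bounded first moments, so a subsequence of $\nu_l$ converges in the $1$-Wasserstein metric to a normal law. By lower semicontinuity, the limit integrates $\Psi$, so it is a point mass. Then $\mathrm h(\nu_l)\to-\infty$ along the subsequence by \eqref{eq:ent2}, a contradiction.

Apply Theorem~\ref{thm:local} to the centered coordinates with $\eta=\delta/8$, and put $\nu_i=\law(X_i\mid X_I)$. By Markov's inequality, the expected number of $i\notin I$ for which $\nu_i$ satisfies the hypotheses of \eqref{eq:small} is at least $d-\eta d-d/8-\eta d/\delta\ge d/2$. For all other terms use $\mathrm h(\nu)\le1+\int\Psi\,d\nu$. This gives
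\[
\mathrm h(X)\le\sum_{i\in I}\mathrm h(X_i)+\sum_{i\notin I}\E\,\mathrm h(\nu_i)\le(A+1)d-2(A+1)d<-Ad ,
\]
contrary to assumption.
\end{proof}

\section{An Illustration: Poisson's Equation}\label{sec:poisson}

The barrier $\Psi_+$ describes the faces of a simplex. Applied to the density $|v|^2$, Theorem~\ref{thm:tails} shows that short Gaussian sums are nearly orthogonal to every function supported in a simplex, unless that function is extremely concentrated.

\begin{theorem}\label{thm:simplex}
For every $A\ge1$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, let $\Sigma\subset\R^d$ be a simplex, and let $f$ vanish outside $\Sigma$ with $|\Sigma|^{1/2}\norm f_\infty\le A^d\norm f_2<\infty$. Then
\[
\int|fv|\le e^{-cd}\norm f_2\norm v_2\qquad\text{for all }v\in\G_N,\ N\le e^{cd}.
\]
\end{theorem}
\begin{proof}
The statement is affinely invariant. We may take $\Sigma=\{x:x_i\ge0,\ \sum_ix_i\le d\}$, which has volume at least one, and $\norm f_2=\norm v_2=1$. Then $\norm f_\infty\le A^d$.

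Let $S=\{x\in\Sigma:|v(x)|\le(2A)^d\}$. By Chebyshev's inequality, $|\Sigma\setminus S|\le(2A)^{-2d}$, so $\int_{\Sigma\setminus S}|fv|\le2^{-d}$. Let $c_1\le1$ be the constant of Theorem~\ref{thm:tails} for the barrier $\Psi_+$ and the parameter $\log(4eA^2)$, and assume $N^2\le e^{c_1d}$.

Suppose that $\beta=\int_S|v|^2\ge e^{-c_1d}$. The density $U=\mathbf 1_S|v|^2/\beta$ is bounded by $(4eA^2)^d$ and supported in $\Sigma$, so it satisfies the hypotheses of Theorem~\ref{thm:tails}. But $|v|^2\in\G_{N^2}$ and $D(U\,\|\,|v|^2)=\log(1/\beta)\le c_1d$, a contradiction. Hence $\int|fv|\le2^{-d}+e^{-c_1d/2}$, and $c=c_1/4$ works for large $d$.
\end{proof}

Polytopes with few facets reduce to simplices.

\begin{lemma}\label{lem:polytope}
A bounded convex polytope $\Omega\subset\R^d$ with nonempty interior and at most $Ad$ facets lies in a simplex of volume at most $(eA)^{3d/2}|\Omega|$.
\end{lemma}
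\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lock}]
By Lemma~\ref{lem:polytope}, in either case $f$ satisfies the hypothesis of Theorem~\ref{thm:simplex}, with a constant depending only on $A$. Place the origin in $\Omega$, put $R=\diam\Omega$, and let $v=u_he^{-|x|^2/R^2}\in\G_N$. Then $|u_h|\le e|v|$ on $\Omega$, and Hardy's inequality gives
\[
\norm v_2\le R\,\norm{u_h/|x|}_2\le\frac{2R}{d-2}\norm{\nabla u_h}_2 .
\]
Testing \eqref{eq:scheme} with $u_h$, we obtain
\[
\norm{\nabla u_h}_2^2\le B_h(u_h,u_h)\le e\int|fv|\le\frac{2eR}{d-2}\,e^{-cd}\norm f_2\norm{\nabla u_h}_2 .
\]
This proves the claim once $d\ge8$.
\end{proof}

\begin{remark}
Only the inequality $B_h(v,v)\ge\norm{\nabla v}_2^2$ was used. The theorem therefore also covers a penalty evaluated by Monte Carlo sampling. For $\gamma=0$, it applies to the conforming scheme for $-\Delta u=f$ on all of $\R^d$. Replacing $f$ by its $L^2(\R^d)$ projection onto $V_h$ does not change \eqref{eq:scheme}.
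\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Constant Load on a Polytope}
Let $f=1$ on a convex polytope $\Omega$ with at most $Ad$ facets and inradius $r$. Let $\chi$ be one minus the gauge of $\Omega$ about an incenter. Then $\chi\in H_0^1(\Omega)$, $\int_\Omega\chi=|\Omega|/(d+1)$, and $|\nabla\chi|\le1/r$. Testing the exact equation with $\chi$ gives $\norm{\nabla u}_{L^2(\Omega)}\ge r\norm f_2/(d+1)$. For $d\ge d_0$ and $N\le e^{cd}$, Theorem~\ref{thm:lock} yields
\[
\frac{\norm{\nabla(u-u_h)}_{L^2(\Omega)}}{\norm{\nabla u}_{L^2(\Omega)}}\ge1-(d+1)\frac{\diam\Omega}{r}\,e^{-cd}.
\]
For the cube, $\diam\Omega/r=2\sqrt d$. No trained basis of this size does appreciably better than returning zero.

The exponential threshold in Theorem~\ref{thm:simplex} has the correct order for $f=\mathbf 1_{(0,1)^d}$. Let $a_k$ be the Hermite coefficients of $\mathbf 1_{(0,1)}$. Smoothing at scale $K^{-1/2}$ shows that $\sum_{k>K}a_k^2=O(K^{-1/2})$, so $\sum_ka_k^2\log(1+k)<\infty$. By the law of large numbers, for a fixed large $C$ the index set
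\[
\mathcal K=\Big\{k\in\mathbb N_0^d:\ \sum_i\log(1+k_i)\le Cd\Big\}
\]
carries all but $o(1)$ of $\norm f_2^2$. Summing $\prod_i(1+k_i)^{-2}$ gives $|\mathcal K|\le(e^{2C}\pi^2/6)^d$. Since $\mathcal K$ is downward closed, its Hermite functions are limits of combinations of the $|\mathcal K|$ Gaussians $e^{-|x-tk|^2/2}$, $k\in\mathcal K$, as $t\to0$. Thus $e^{O(d)}$ Gaussians approximate $f$ with relative $L^2$ error $o(1)$.

\subsection{Constant Load on the Ball}
Some hypothesis on the domain is necessary. On the ball, the scheme does escape the curse of dimensionality for the same load.

\begin{proposition}\label{prop:ball}
Let $\Omega$ be the unit ball, $d\ge3$, $f=1$, $0<\eps\le1$, and $\gamma=d/\eps^2$. There is a space $V_h$ spanned by $N=\lceil d^2\eps^{-8}\rceil$ centered isotropic Gaussians for which
\[
\norm{\nabla(u-u_h)}_{L^2(\Omega)}\le C\eps\norm{\nabla u}_{L^2(\Omega)},
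\]
where $C$ is an absolute constant.
\end{proposition}
\begin{proof}
Extend $u=(1-|x|^2)/(2d)$ by zero and write $\norm v_B^2=B_h(v,v)$. Set $E=\norm{\nabla u}_2$, so that $E^2=|\Omega|/(d(d+2))$. Since $|\Gamma|=d|\Omega|$, for $v\in V_h$ we have
\[
\Big|B_h(u,v)-\int_\Omega v\Big|=\frac1d\Big|\int_\Gamma v\Big|\le C\eps E\norm v_B .
\]
Hence $\norm{u-u_h}_B\le\inf_{v\in V_h}\norm{u-v}_B+C\eps E$.

Let $\chi$ be a fixed smooth function equal to $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Put $w=u\,\chi\big(d\eps^{-2}(1-|x|^2)\big)$. The difference $u-w$ vanishes on $\Gamma$, is supported in a shell of volume at most $\eps^2|\Omega|$, and has gradient at most $C/d$. So $\norm{u-w}_B\le C\eps E$. With $\mathcal H=-\Delta+|x|^2$, we also have $|\mathcal Hw|\le C\eps^{-2}\mathbf 1_\Omega$, so $\norm{\mathcal Hw}_2\le Cd\eps^{-2}E$.

The radial eigenfunctions of $\mathcal H$ are $p_j(|x|^2)e^{-|x|^2/2}$, with $\deg p_j=j$ and eigenvalue $4j+d$. Let $w_N$ be the projection of $w$ onto those with $j<N$. Every radial $v\in H^1(\R^d)$ satisfies $(d-2)\int_\Gamma v^2\le\norm{\nabla v}_2^2$, by Cauchy--Schwarz along rays. Therefore
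\[
\norm{w-w_N}_B^2\le4\eps^{-2}\norm{\nabla(w-w_N)}_2^2\le\frac{\norm{\mathcal Hw}_2^2}{\eps^2N}\le C\eps^2E^2 .
\]
Finally, divided differences in $t$ show that $w_N$ is an $H^1$ limit of combinations of $N$ functions $e^{-t|x|^2}$ with $t\to1/2$.
\end{proof}

\subsection{Kinetic Densities on Unbounded Domains}
Consider the stationary Fokker--Planck equation $\nabla\cdot(\nabla U+U\nabla V)=0$ on $\R^d$, with
\[
V(x)=\sum_ix_i^4+V_{\mathrm{int}}(x),\qquad\max_i\sup|\partial_iV_{\mathrm{int}}|\le A .
\]
The interaction may be strong and of any range, and $A$ is fixed as $d\to\infty$. Under the solution $U\propto e^{-V}$, the conditional density of each coordinate given the others is at most $C_Ae^{-x^4+A|x|}$. Hence $\E\exp(|X_i|^3)\le C_A'$ and
\[
\mathrm h(U)\ge\sum_i\mathrm h(X_i\mid X_j,\ j\ne i)\ge-C'_Ad .
\]
By Theorem~\ref{thm:tails}, there is $c=c(A)>0$ such that, for large $d$, reaching $L^1$ error $c$ requires more than $e^{cd}$ Gaussians. The approximation is not required to be positive.

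Likewise, let $\mu$ be a fixed non-normal density on $\R^k$ with finite second moment, and consider the $n$-particle density $\mu^{\otimes n}$. Conditioning on some particles does not change the laws of the others. Theorem~\ref{thm:local} therefore shows that, for large $n$, $L^1$ error $c$ requires more than $e^{cn}$ Gaussians, with $c=c(\mu)>0$.

\section{Discussion and Conclusions}

Exact quadrature removes the exponential cost of assembly, but training does not in general remove the exponential size of the basis. Even with full covariances and unlimited cancellation, a subexponential sum of Gaussians remains locally normal in the sense of Theorem~\ref{thm:local}. This is incompatible with the faces of a cube or a simplex, and with quartic confinement. The eight-dimensional experiment of \cite{AGCT} is consistent with these results: its solution is $q(x)e^{-|x|^2/2}$ with $q$ quadratic, which in every dimension is the limit as $t\to0$ of the two-term sums $(e^{tq}-1)e^{-|x|^2/2}/t$.

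The lower bounds are asymptotic in the dimension and do not address convergence for fixed $d$. Their constants come partly from compactness and have not been computed, so they do not indicate the dimension at which locking becomes visible in practice. It also remains open to classify the convex domains on which the scheme locks.

\appendix
\section{Facts and Omitted Proofs}\label{app}

\subsection{Entropy and Hypercontractivity}
Besides the chain rule, joint convexity, and data processing, we use the standard bounds
\begin{equation}\label{eq:ent1}
\int\log^+\frac{d\mu}{d\nu}\,d\mu\le D(\mu\|\nu)+1,\qquad\mu(G)\log\frac1{\nu(G)}\le D(\mu\|\nu)+\log2 .
\end{equation}
Comparison with a Laplace law gives, for every law $\nu$ on $\R$ and every $x_0\in\R$,
\begin{equation}\label{eq:ent2}
\mathrm h(\nu)\le\log\Big(2e\int|x-x_0|\,d\nu\Big)\le1+\int|x-x_0|\,d\nu .
\end{equation}

\begin{theorem}[Nelson \cite{Nelson}, Borell \cite{Borell}]\label{thm:hyper}
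Let $Z$ and $S$ be jointly normal vectors, each of them standard. Let $g\ge0$ be bounded and measurable, and let $r\ge2$.
\begin{enumerate}
\item If the operator norm of $\E[SZ^\intercal]$ is at most $(r-1)^{-1/2}$, then
\[
\E\big[\E[g(Z)\mid S]^r\big]^{1/r}\le\E[g(Z)^2]^{1/2}.
\]
\item If $\E[SZ^\intercal]=\rho\,\mathrm{Id}$ with $\rho\ge0$ and $(1+r)\rho^2\le1/2$, then
\[
\E\big[\E[g(Z)\mid S]^{-r}\big]^{-1/r}\ge\E[g(Z)^{1/2}]^2 .
\]
\end{enumerate}
\end{theorem}

\subsection{Stability of the Rank Bound}
\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Normalize $\int|F|^2d\Pi=1$. For $|z|\le1/4$ define the holomorphic function
\[
g(z)=(1+2z)^{-m}\sum_Kz^K\tr M_K=\int F\prod_i\Big(1+\frac z{1+2z}\big(s_i^{11}+s_i^{22}\big)\Big)d\Pi .
\]
Then $g(0)=\int F\,d\Pi$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:circle}
|g(z)|\le(1+8B^2|z|^2)^{m/2}\le e^{4B^2|z|^2m}.
\end{equation}

Let $0<\kappa\le1/(4B^4)$. Define $T_i:L^2(\Pi_i)\to\mathbb C^{3\times3}$ by
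\[
(T_i\psi)_{ab}=\kappa^{(\mathbf 1_{a\ne0}+\mathbf 1_{b\ne0})/4}\int\psi\,(\delta_{ab}+s_i^{ab})\,d\Pi_i .
\]
Write $\psi=t+\psi_0$, where $t$ is constant and $\psi_0$ has mean zero. In the Frobenius norm,
\begin{align*}
|T_i\psi|_F^2&\le(1+2\kappa)|t|^2+2\sqrt2\,\kappa B|t|\norm{\psi_0}+\sqrt\kappa B^2\norm{\psi_0}^2\\
&\le(1+2\kappa+4\kappa^2B^2)|t|^2+\norm{\psi_0}^2 .
\end{align*}
Operator norms between Hilbert spaces multiply under tensor products, and $(\bigotimes_iT_i)F$ has entries $\kappa^{(|\alpha|+|\beta|)/4}M_{\alpha\beta}$. Therefore
\[
\sum_K\kappa^K|M_K|_F^2\le(1+2\kappa)^m(1+4\kappa^2B^2)^m,\qquad\text{while}\qquad\sum_K\kappa^K\rank M_K\le N(1-\kappa)^{-m-1}.
\]
Since $|\tr M_K|^2\le\rank(M_K)\,|M_K|_F^2$, Cauchy--Schwarz in $K$ gives
\begin{equation}\label{eq:slit}
|g(\kappa)|^2\le2N\Big(\frac{1+4\kappa^2B^2}{(1-\kappa)(1+2\kappa)}\Big)^m\le2N\,e^{-\kappa m+7B^2\kappa^2m}.
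\end{equation}

Let $\omega\in(0,1)$ be the harmonic measure at $0$ of the slit in $\{|z|<1\}\setminus[1/2,1)$, and put $\kappa_0=\omega/(32B^4)$. Apply the maximum principle to the subharmonic function $\log|g|$ on this domain scaled by $\kappa_0$. Using \eqref{eq:circle} on the circle and \eqref{eq:slit} on the slit,
\[
\log|g(0)|\le4B^2\kappa_0^2m+\omega\Big(\frac12\log(2N)-\frac{\kappa_0m}4\Big)\le\frac12\log(2N)-\frac{\omega\kappa_0m}8 .
\]
This is the claim, with $c_0=\omega^2/128$.
\end{proof}

\subsection{Enclosing a Polytope in a Simplex}
\begin{proof}[Proof of Lemma~\ref{lem:polytope}]
Let $n\le Ad$ be the number of facets. Place the origin at the point of $\Omega$ that maximizes the product of the distances to the facet hyperplanes. Then $\overline\Omega=\{x:1+a_j\cdot x\ge0,\ 1\le j\le n\}$ with $\sum_ja_j=0$. Let $\mathbf A$ be the matrix with rows $a_j$, and put $\Delta=\det(\mathbf A^\intercal\mathbf A)^{1/2}>0$.

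Vaaler's theorem \cite{Vaaler} states that every $d$-dimensional central section of $[-1,1]^n$ has volume at least $2^d$. Since $\overline\Omega\supset\{x:\mathbf Ax\in[-1,1]^n\}$, it follows that $|\Omega|\ge2^d/\Delta$.

By the Cauchy--Binet formula, some set $S$ of $d$ rows satisfies $|\det\mathbf A_S|\ge\binom nd^{-1/2}\Delta$. The $n$ functions $1+a_j\cdot x$ sum to $n$, so $\Omega$ lies in the simplex
\[
\Big\{x:\ 1+a_j\cdot x\ge0\ \text{ for }j\in S,\quad\sum_{j\in S}(1+a_j\cdot x)\le n\Big\}.
\]
Its volume is $n^d/(d!\,|\det\mathbf A_S|)\le(eA)^{3d/2}/\Delta\le(eA)^{3d/2}|\Omega|$.
\end{proof}

\end{document}
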